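\documentclass{llncs}

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\STAB}{STAB}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Extension Complexity of Mode Polytopes\\ on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The probability vectors with a local maximum at each point of a prescribed set form a polytope.
It has one mode inequality for each pair of a prescribed point and one of its neighbors.
We show that auxiliary variables cannot lower the number of these linear inequalities if the vicinity structure is a subgraph of a hypercube and no two prescribed modes are adjacent.
Thus $k$ non-adjacent modes among the binary strings of length $n$ need exactly $nk$ inequalities beyond those of the probability simplex, and the polytope of even-parity modes has extension complexity $(1+o(1))\,n2^{n-1}$.
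The proof rests on a sharp inequality for the sets of cube edges that run between consecutive Hamming spheres.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A set of probability distributions cut out by linear inequalities is convenient to work with as long as the inequalities are few.
In the original coordinates, the shortest list of inequalities for a polytope is the list of its facets.
With auxiliary variables the list can become much shorter, because a polytope with many facets may be the projection of one with few.
The length of the shortest such list is the \emph{extension complexity}.
We study it for a class of inequalities that serve to tell statistical models apart.

Let $G$ be a graph on a finite set $V$ of elementary events.
A point $x$ is a \emph{mode} of a distribution $p$ if $p_x\ge p_y$ for all neighbors $y$ of $x$, and a \emph{strong mode} if $p_x$ is at least the sum of these $p_y$.
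Mont\'ufar and Morton~\cite{MM} used patterns of modes and strong modes on binary strings to compare mixtures of products with restricted Boltzmann machines.
Mont\'ufar and Rauh~\cite{MR} described the polytope $\Mbf(G,\Ccal)$ of distributions with a mode at every point of an independent set $\Ccal$.
They showed that each \emph{mode inequality} $p_x\ge p_y$ defines a facet, whereas the corresponding polytope of strong modes is a simplex.
On binary strings of length $n$, their descriptions spend $nk$ inequalities on $k$ modes and only $k$ inequalities on $k$ strong modes.
We ask how much of this factor $n$ can be removed by auxiliary variables.

For some graphs the savings are large.
If $a$ modes have $b$ common neighbors, then the $ab$ inequalities between them can be replaced by $a+b$ inequalities $p_x\ge\xi\ge p_y$ with one new variable $\xi$.
Extended descriptions need not be of this simple kind, however, and a lower bound has to account for all of them.

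The closest earlier work concerns stable set polytopes of bipartite graphs, whose edge inequalities are mode inequalities in other coordinates.
Aprile, Faenza, Fiorini, Huynh and Macchia~\cite{AFFHM} proved an upper bound $O(N^2/\log N)$ for all bipartite graphs on $N$ nodes; see also~\cite{FKPT,HL}.
They proved a lower bound $\Omega(N\log N)$ for incidence graphs of projective planes, which have $\Theta(N^{3/2})$ edges.
They also showed that one inequality per edge is necessary for even cycles and for $3$-regular bipartite graphs without $4$-cycles.
We know of no earlier result of this exact kind for graphs of unbounded average degree.
For the polytope of even-parity modes on the $n$-cube, the dimension gives the lower bound $2^n$.
The logarithm of the number of faces, which is the bound used by Goemans~\cite{Goemans}, is only $O(2^n\log n)$, since every non-empty face is an intersection of fewer than $2^n$ of the $(n+1)2^{n-1}$ facets.

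In this paper we show that none of the factor $n$ can be removed.
Let $G$ be a subgraph of a hypercube and let $\Ccal$ be independent.
Then a linear system with $r$ inequalities whose projection contains $\Mbf(G,\Ccal)$ enforces at most $r$ of the mode inequalities (Theorem~\ref{thm:main}).
This covers binary strings with Hamming neighbors, as well as integer boxes of any dimension with nearest neighbors.
The count is exact if the constraints of the simplex are free.
If they are counted too, a gap of lower order remains for the even-parity modes: the extension complexity lies between $n2^{n-1}+1$ and $n2^{n-1}+2^{n-2}$.
We also obtain the extension complexity of the stable set polytope of the $n$-cube asymptotically, and that of the monotone distributions on a finite distributive lattice, relative to the simplex, within a factor of two.

As in~\cite{AFFHM}, we use the covering bound of Yannakakis~\cite{Yannakakis} together with weights that are reciprocals of binomial coefficients.
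The new ingredients are the choice of Hamming balls as test sets and a sharp inequality for their edge boundaries (Theorem~\ref{thm:layers}).

\bigskip
Section~\ref{sec:layers} proves this inequality, and Section~\ref{sec:xc} applies it to the polytope of modes.

\section{The layers of the cube}
\label{sec:layers}

Let $Q_n$ be the graph on $\{0,1\}^n$ in which two strings are adjacent if their Hamming distance $d$ is one.
The \emph{direction} of an edge is the coordinate in which its endpoints differ.
A string is \emph{even} or \emph{odd} according to its number of ones, and $\bar z$ denotes the complement of $z$.

\begin{definition}
For $z\in\{0,1\}^n$ and $0\le h\le n-1$, the \emph{layer} $L(z,h)$ with \emph{center} $z$ is the set of edges of $Q_n$ whose endpoints have distances $h$ and $h+1$ from $z$.
We write $\Lcal_n$ for the set of all layers, each edge set being counted once.
\end{definition}

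The layer $L(z,h)$ has $\binom{n-1}{h}$ edges in each direction.
By the beta integral,
\begin{equation}
\label{eq:beta}
\frac{1}{|L(z,h)|}=\frac{1}{n\binom{n-1}{h}}=\int_0^1\theta^{h}(1-\theta)^{n-1-h}\,d\theta .
\end{equation}
Note that $L(z,h)=L(\bar z,n-1-h)$.

\begin{example}
The layers of $Q_3$ are eight stars with three edges each and four hexagons.
Give each layer $L$ the weight $1/|L|$.
One edge lies in two stars and two hexagons, of total weight $1$.
Two adjacent edges lie in one star and one hexagon, of total weight $1/2$.
Two antipodal edges lie in two hexagons, of total weight $1/3$.
Theorem~\ref{thm:layers} shows that $t$ edges never have common layers of total weight above $1/t$, in any dimension.
\end{example}

\subsubsection{Centers.}

Two edges of a layer determine how their directions are related in the center.

\begin{lemma}
\label{lem:centers}
Suppose that two edges of $L(z,h)$ have directions $i,j$ and even endpoints $u,v$, respectively.
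Then $z_i+z_j\equiv u_i+v_j \pmod 2$.
In particular, a layer determines its center up to complement.
\end{lemma}
\begin{proof}
The distances $d(z,u)$ and $d(z,v)$ lie in $\{h,h+1\}$ and have the same parity, so they are equal.
Now $d(z,u)=h$ iff $u_i=z_i$, and $d(z,v)=h$ iff $v_j=z_j$.
This proves the congruence.
The last claim follows because a layer has edges in all directions.
\qed
\end{proof}

\subsubsection{Pairs of codes.}

For $\theta=1/2$ the next lemma says that $|A||B|\le2^\ell$.
This inequality is due to Ahlswede, El Gamal and Pang~\cite{AEP} when all distances $d(a,b)$ are equal.
It was extended to weaker hypotheses, such as the one below, in~\cite{DP,ACZ}.
We need all values of $\theta$, and we obtain them by the usual argument behind Lindsey's lemma on Hadamard matrices.

\begin{lemma}
\label{lem:codes}
Let $A,B\subseteq\{0,1\}^\ell$.
Suppose that there are integers $h(a)$ and $c(b)$ with $d(a,b)=c(b)-h(a)$ for all $a\in A$ and $b\in B$.
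Then, for $0<\theta<1$,
\begin{equation*}
\sum_{a\in A}\sum_{b\in B}\theta^{d(a,b)}(1-\theta)^{\ell-d(a,b)}\le1 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $\rho=\theta/(1-\theta)$ and let $\mathrm{i}$ be the imaginary unit.
The matrix
\begin{equation*}
T=\begin{pmatrix}\sqrt{1-\theta}&\mathrm{i}\sqrt{\theta}\\ \mathrm{i}\sqrt{\theta}&\sqrt{1-\theta}\end{pmatrix}^{\otimes\ell}
\end{equation*}
is unitary and has entries $T_{ab}=(1-\theta)^{\ell/2}(\mathrm{i}\sqrt{\rho})^{d(a,b)}$.
By the hypothesis, its submatrix on $A\times B$ has rank at most one.
Hence the Frobenius norm of this submatrix equals its operator norm, which is at most $1$.
The sum in the statement is the square of that Frobenius norm.
\qed
\end{proof}

\subsubsection{Common layers.}

A \emph{face} of $Q_n$ is a subcube obtained by fixing some coordinates.
A face of positive dimension has layers of its own.

\begin{theorem}
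\label{thm:layers}
Every non-empty set $F$ of edges of $Q_n$ satisfies
\begin{equation*}
\sum_{L\in\Lcal_n:\;L\supseteq F}\frac{1}{|L|}\;\le\;\frac{1}{|F|}.
\end{equation*}
Equality holds if $F$ is a layer of a face, and in particular if $F$ is a single edge.
\end{theorem}
\begin{proof}
We may assume that $F$ lies in some layer.
Translations of the cube permute the layers, so we may also assume that this layer has center $0$.
Let $I$ be the set of directions that occur in $F$, and let $J$ be the set of the other coordinates.
Put $k=|I|\ge1$ and $\ell=|J|=n-k$.
We write strings as pairs in $\{0,1\}^I\times\{0,1\}^J$.

\emph{Step 1: the structure of $F$ and its layers.}
Let $z$ be a center of any layer containing $F$.
Applying Lemma~\ref{lem:centers} to the centers $0$ and $z$ shows that $z_i=z_j$ for all $i,j\in I$.
After passing to $\bar z$ if necessary, we have $z=(0,b)$.
Let $B$ be the set of all $b\in\{0,1\}^J$ such that $F\subseteq L((0,b),c(b))$ for some integer $c(b)$, which is then unique.
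A layer determines its center up to complement, and $I$ is non-empty.
So $b\mapsto L((0,b),c(b))$ is a bijection from $B$ to the set of layers containing $F$.

Every edge of $F$ has the form $e\times\{a\}$, where $e$ is an edge of the cube $\{0,1\}^I$ and $a\in\{0,1\}^J$.
Let $A$ be the set of strings $a$ that occur.
If $e$ lies in the layer $L(0,h)$ of $\{0,1\}^I$, then $h+d(a,b)=c(b)$ for all $b\in B$.
Since $B$ is non-empty, $h=h(a)\in\{0,\dots,k-1\}$ depends only on $a$.
Therefore
\begin{equation}
\label{eq:structure}
d(a,b)=c(b)-h(a)\quad(a\in A,\ b\in B),
\qquad
|F|\le\sum_{a\in A}k\binom{k-1}{h(a)} .
\end{equation}

\emph{Step 2: an integral bound.}
For $0\le h\le k-1$ and $0<\theta<1$ put
\begin{align*}
\beta_h(\theta)&=k\binom{k-1}{h}\theta^{h}(1-\theta)^{k-1-h},\\
w_h(\theta)&=\sum_{a\in A:\;h(a)=h}\;\sum_{b\in B}\theta^{d(a,b)}(1-\theta)^{\ell-d(a,b)} .
\end{align*}
By~\eqref{eq:beta} and~\eqref{eq:structure},
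\begin{align}
|F|\sum_{L\supseteq F}\frac1{|L|}
&\le\sum_{a\in A}\sum_{b\in B}k\binom{k-1}{h(a)}\int_0^1\theta^{c(b)}(1-\theta)^{n-1-c(b)}\,d\theta\notag\\
&=\sum_{h=0}^{k-1}\int_0^1\beta_h(\theta)\,w_h(\theta)\,d\theta .
\label{eq:integral}
\end{align}
Let $N_h$ be the number of $a\in A$ with $h(a)=h$, and let $\rho=\theta/(1-\theta)$.
By~\eqref{eq:structure},
\begin{equation*}
w_h(\theta)=N_h\,\rho^{-h}\cdot(1-\theta)^{\ell}\sum_{b\in B}\rho^{c(b)} ,
\end{equation*}
where the factor after the dot does not depend on $h$.
Lemma~\ref{lem:codes} gives $\sum_h w_h(\theta)\le1$.
Hence
\begin{equation}
\label{eq:q}
w_h(\theta)\le q_h(\theta):=\frac{N_h\,\rho^{-h}}{\sum_{j=0}^{k-1}N_j\,\rho^{-j}} .
\end{equation}

\emph{Step 3: a telescoping sum.}
Let $S_h=q_0+\dots+q_h$, so that $S_{k-1}=1$.
Each $S_h$ is non-decreasing in $\theta$.
Indeed, either $S_h$ vanishes identically, or
\begin{equation*}
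\frac1{S_h}=1+\frac{\sum_{j>h}N_j\,\rho^{h-j}}{\sum_{j\le h}N_j\,\rho^{h-j}},
\end{equation*}
where the numerator is non-increasing and the denominator is non-decreasing in $\rho$.
For any $0<\theta_0\le\dots\le\theta_{k-1}<1$ it follows that
\begin{align*}
\sum_{h=0}^{k-1}q_h(\theta_h)
&=S_0(\theta_0)+\sum_{h=1}^{k-1}\bigl(S_h(\theta_h)-S_{h-1}(\theta_h)\bigr)\\
&\le S_0(\theta_0)+\sum_{h=1}^{k-1}\bigl(S_h(\theta_h)-S_{h-1}(\theta_{h-1})\bigr)=1 .
\end{align*}
Now let $\theta_0\le\dots\le\theta_{k-1}$ be $k$ independent uniform random numbers from $(0,1)$, arranged in increasing order.
Then $\theta_h$ has density $\beta_h$.
By~\eqref{eq:q}, the right-hand side of~\eqref{eq:integral} is at most the expectation of $\sum_h q_h(\theta_h)$, and so it is at most $1$.

Finally, let $F$ be a layer of a face.
After a translation, $F=L(0,h)\times\{0\}$ for a layer $L(0,h)$ of $\{0,1\}^I$.
Then $A=\{0\}$, $B=\{0,1\}^J$ and $|F|=k\binom{k-1}{h}$.
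Thus~\eqref{eq:integral} is an equality, $w_h=1$, and all other $w_j$ vanish.
The right-hand side of~\eqref{eq:integral} equals $\int_0^1\beta_h(\theta)\,d\theta=1$.
\qed
\end{proof}

\begin{corollary}
\label{cor:unions}
Let $R$ be a set of edges of $Q_n$, and let $F_1,\dots,F_r\subseteq R$.
Suppose that, for every layer $L$, the set $L\cap R$ is a (possibly empty) union of some of the $F_s$.
Then at least $|R|$ of the sets $F_s$ are non-empty.
\end{corollary}
\begin{proof}
Whenever $e\in L\cap R$, there is an $s$ with $e\in F_s\subseteq L$.
We apply Theorem~\ref{thm:layers} first to single edges and then to the sets $F_s$:
\begin{equation*}
|R|=\sum_{e\in R}\;\sum_{L\ni e}\frac1{|L|}
\le\sum_{s:\,F_s\neq\emptyset}|F_s|\sum_{L\supseteq F_s}\frac1{|L|}
\le|\{s:F_s\neq\emptyset\}| .
\end{equation*}
\qed
\end{proof}

\section{The extension complexity of the polytope of modes}
\label{sec:xc}

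Let $G$ be a simple graph on a finite set $V$ with $|V|\ge2$, with adjacency written $x\sim y$, and let $\Delta(V)$ be the probability simplex.
Throughout, $\Ccal\subseteq V$ is an independent set.
Following~\cite{MR}, let
\begin{equation*}
\Mbf(G,\Ccal)=\{p\in\Delta(V): p_x\ge p_y\text{ for all }x\in\Ccal\text{ and }y\sim x\}.
\end{equation*}
This polytope has dimension $|V|-1$.
Its facets are given by the mode inequalities, together with $p_v\ge0$ for all $v\notin\Ccal$ and for all isolated $v\in\Ccal$~\cite{MR}.

Let $G_\Ccal$ be the graph on $V$ formed by the edges of $G$ that meet $\Ccal$.
It is bipartite, and its edges correspond to the mode inequalities.
Their number is
\begin{equation*}
m(G,\Ccal)=\sum_{x\in\Ccal}\deg(x).
\end{equation*}

\begin{definition}
A graph is \emph{cubical} if it is isomorphic to a subgraph, not necessarily induced, of some $Q_n$.
\end{definition}

Trees and even cycles are cubical, and so are Cartesian products of cubical graphs.
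If $G$ is cubical, then so is $G_\Ccal$ for every $\Ccal$.

\begin{definition}
A \emph{description of size $r$} of a polyhedron $P\subseteq\Rbb^V$ is a system of $r$ linear inequalities and any number of linear equations, in $p\in\Rbb^V$ and any number of real auxiliary variables, whose solution set projects onto $P$.
The \emph{extension complexity} $\xc(P)$ is the least size of a description.
For a polytope $M\subseteq\Delta(V)$, the \emph{extension complexity relative to the simplex} is
\begin{equation*}
\xc_\Delta(M)=\min\{\xc(P): P\text{ a polyhedron with }P\cap\Delta(V)=M\}.
\end{equation*}
\end{definition}

Thus $\xc_\Delta(M)$ counts the inequalities needed to decide membership in $M$ for a vector already known to be a probability distribution.

\begin{example}
\label{ex:bipartite}
Let $G$ be the complete bipartite graph $K_{a,b}$, and let $\Ccal$ be one of its sides.
Then $m(G,\Ccal)=ab$, but the inequalities $p_x\ge\xi\ge p_y$ show that $\xc_\Delta(\Mbf(G,\Ccal))\le a+b$.
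Already for $K_{2,3}$, which is not cubical, this saves one inequality.
\end{example}

\subsubsection{Lower bound.}

The first lemma is the covering bound of Yannakakis~\cite{Yannakakis}, in the form that we need.

\begin{lemma}
\label{lem:covering}
Let $P\subseteq\Rbb^V$ be a polyhedron that contains a constant vector and has a description of size $r$.
Let $R$ be a set of pairs $(x,y)$ such that $p_x\ge p_y$ for all $p\in P$.
Then there are $F_1,\dots,F_r\subseteq R$ such that, for every $p\in P$, the set
\begin{equation*}
R(p)=\{(x,y)\in R: p_x>p_y\}
\end{equation*}
is a union of some of the $F_s$.
If $P$ is bounded and has more than one point, then one of the $F_s$ is empty.
\end{lemma}
\begin{proof}
Let $g_1\ge0,\dots,g_r\ge0$ be the inequalities of the description, with affine functions $g_s$.
For each $p\in P$ choose a solution $\hat p$ of the system that projects to $p$.
Let $u\in P$ be a constant vector.
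By the affine Farkas lemma, for each $e=(x,y)\in R$ there are $\lambda_{e,0},\dots,\lambda_{e,r}\ge0$ with
\begin{equation*}
p_x-p_y=\lambda_{e,0}+\sum_{s=1}^r\lambda_{e,s}\,g_s(\hat p)\qquad\text{for all }p\in P.
\end{equation*}
Taking $p=u$ gives $\lambda_{e,0}=0$.
Put $F_s=\{e\in R:\lambda_{e,s}>0\}$.
Then $R(p)$ is the union of those $F_s$ for which $g_s(\hat p)>0$.

If all $g_s$ vanish at $\hat u$, then the solution set is a cone with apex $\hat u$, and $P$ is a cone with apex $u$.
This is impossible when $P$ is bounded and has more than one point.
In that case $g_s(\hat u)>0$ for some $s$, and $F_s\subseteq R(u)=\emptyset$.
\qed
\end{proof}

Next we produce, for each layer, a vector that is strict on exactly the edges of that layer.
We identify an edge $\{x,y\}$ of $G_\Ccal$, where $x\in\Ccal$, with the pair $(x,y)$.
The indicator vector of $U\subseteq V$ is written $\one_U$.

\begin{lemma}
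\label{lem:balls}
Suppose that $G_\Ccal$ is cubical.
Then it can be embedded in some $Q_n$ so that for every layer $L\in\Lcal_n$ there is a set $U_L\subseteq V$ with
\begin{equation*}
\one_{U_L}(x)-\one_{U_L}(y)=
\begin{cases}1,&\text{if }\{x,y\}\in L,\\ 0,&\text{otherwise,}\end{cases}
\qquad\text{for all }x\in\Ccal\text{ and }y\sim x .
\end{equation*}
\end{lemma}
\begin{proof}
Start with any embedding.
Append one bit to each string, chosen so that the points of $\Ccal$ become even and all other points of $V$ become odd.
The endpoints of an edge of $G_\Ccal$ have different parities both before and after this step.
Hence they receive the same bit, and we still have an embedding.

Let $L=L(z,h)$.
The edges of $L$ are exactly the edges of $Q_n$ that leave the Hamming ball of radius $h$ around $z$.
Their even endpoints lie either all inside or all outside this ball.
In the first case let $U_L$ consist of the points of $V$ inside the ball, and in the second case of those outside.
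\qed
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\Ccal$ be independent and let $G_\Ccal$ be cubical.
\begin{enumerate}
\item
If a polyhedron $P\supseteq\Mbf(G,\Ccal)$ has a description of size $r$, then at most $r$ of the mode inequalities hold on all of $P\cap\Delta(V)$.
\item
$\xc_\Delta(\Mbf(G,\Ccal))=m(G,\Ccal)$.
\item
$\xc(\Mbf(G,\Ccal))\ge m(G,\Ccal)+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Adding the equation $\sum_v p_v=1$ changes neither $r$ nor $P\cap\Delta(V)$, so assume that it holds on $P$.
Let $R$ be the set of edges of $G_\Ccal$ whose inequalities hold on $P\cap\Delta(V)$.
These inequalities hold on all of $P$.
Indeed, the uniform distribution $u$ lies in $P$ and satisfies each of them with equality.
If $p\in P$ violated one, then so would $u+\varepsilon(p-u)$, which lies in $P\cap\Delta(V)$ for small $\varepsilon>0$.

Embed $G_\Ccal$ as in Lemma~\ref{lem:balls}.
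For each layer $L$, let $p^L$ be the probability distribution proportional to $\one_V+\one_{U_L}$.
Then $p^L\in\Mbf(G,\Ccal)\subseteq P$ and $R(p^L)=L\cap R$.
So the sets $F_1,\dots,F_r$ from Lemma~\ref{lem:covering} satisfy the hypothesis of Corollary~\ref{cor:unions}.
At least $|R|$ of them are non-empty, and hence $|R|\le r$.

2. The lower bound follows from 1., and the mode inequalities themselves attain it.

3. Run the proof of 1.\ with $P=\Mbf(G,\Ccal)$.
At least $m(G,\Ccal)$ of the sets $F_s$ are non-empty, and by Lemma~\ref{lem:covering} at least one is empty.
\qed
\end{proof}

\subsubsection{Upper bound.}

Although no mode inequality can be saved, some of the positivity inequalities can.
The following bound holds for every graph $G$.

\begin{proposition}
\label{prop:upper}
Let $f$ be the number of facets of $\Mbf(G,\Ccal)$.
Suppose that $G_\Ccal$ contains $\nu$ cycles of length four, no two of which share a point outside $\Ccal$.
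Then $\xc(\Mbf(G,\Ccal))\le f-\nu$.
\end{proposition}
\begin{proof}
Each of the cycles consists of two points $x,x'\in\Ccal$ and two points $y,y'\notin\Ccal$.
It accounts for six facets: four mode inequalities, $p_y\ge0$ and $p_{y'}\ge0$.
No facet belongs to two of the cycles.
For each cycle introduce a new variable $\xi$, and replace the six inequalities by the five inequalities
\begin{equation*}
p_x\ge\xi,\qquad p_{x'}\ge\xi,\qquad \xi\ge p_y,\qquad \xi\ge p_{y'},\qquad p_y+p_{y'}\ge\xi .
\end{equation*}
These imply the four mode inequalities, as well as $p_y\ge\xi-p_{y'}\ge0$ and $p_{y'}\ge\xi-p_y\ge0$.
Conversely, the six original inequalities imply the five new ones with $\xi=\max\{p_y,p_{y'}\}$.
\qed
\end{proof}

\subsubsection{Relation to stable set and order polytopes.}

The stable set polytope $\STAB(H)$ is the convex hull of the indicator vectors of the independent sets of a graph $H$.
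If $H$ is bipartite and has no isolated nodes, then $\STAB(H)$ is defined by $s_v\ge0$ for all nodes and $s_x+s_y\le1$ for all edges; see~\cite{AFFHM}.

\begin{corollary}
\label{cor:stab}
Let $H=(V,E)$ be a cubical graph without isolated nodes.
Then
\begin{equation*}
|E|+1\le\xc(\STAB(H))\le|E|+|V| .
\end{equation*}
In particular, $\xc(\STAB(Q_n))=(1+o(1))\,n2^{n-1}$.
\end{corollary}
\begin{proof}
The upper bound counts the defining inequalities.
For the lower bound, let $\Ccal$ be one side of a bipartition of $H$.
Substitute $p_x=1-s_x$ for $x\in\Ccal$ and $p_y=s_y$ for $y\notin\Ccal$.
This maps $\STAB(H)$ onto the set of $p\in[0,1]^V$ that satisfy all mode inequalities, which is an order polytope in the sense of Stanley~\cite{Stanley}.
It contains $0$ and all the vectors $\one_{U_L}$ from Lemma~\ref{lem:balls}.
Now apply Lemma~\ref{lem:covering} and Corollary~\ref{cor:unions} with $R=E$.
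\qed
\end{proof}

For a partial order $\succeq$ on $V$, Mont\'ufar and Rauh~\cite{MR} also consider the polytope $\Mbf(\succeq)$ of all $p\in\Delta(V)$ with $p_x\ge p_y$ whenever $x\succeq y$.
The order is \emph{graded} if there is a rank function that increases by exactly one along each cover relation.
Every finite distributive lattice is graded.
Its Hasse diagram is cubical, since by Birkhoff's theorem its elements can be represented by sets so that each cover relation adds one element.

\begin{proposition}
\label{prop:graded}
Let $\succeq$ be a graded partial order whose Hasse diagram is cubical and has $m$ edges.
Then $m/2\le\xc_\Delta(\Mbf(\succeq))\le m$.
\end{proposition}
\begin{proof}
The cover relations give the upper bound.
Let $P$ be a polyhedron with $P\cap\Delta(V)=\Mbf(\succeq)$ and with a description of size $r$.
Let $R$ be the set of pairs $(x,y)$ such that $x$ covers $y$.
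As in the proof of Theorem~\ref{thm:main}, we may assume that $p_x\ge p_y$ holds on $P$ for all $(x,y)\in R$.
Take $F_1,\dots,F_r$ from Lemma~\ref{lem:covering}.
Let $V_t$ be the set of elements of rank $t$, and let $R_t$ be the set of cover relations between $V_{t+1}$ and $V_t$.
Say that $F_s$ has \emph{type} $t$ if it meets $R_t$ and is contained in $R_{t-1}\cup R_t\cup R_{t+1}$.

Fix $t$ with $R_t\neq\emptyset$, and apply Lemma~\ref{lem:balls} to the graph $(V_t\cup V_{t+1},R_t)$ with $\Ccal=V_{t+1}$.
For a layer $L$, let $U$ consist of $U_L$ and all elements of rank at least $t+2$.
The distribution $p$ proportional to $\one_V+\one_U$ lies in $\Mbf(\succeq)$, and
\begin{equation*}
R(p)\cap R_t=L\cap R_t,\qquad R(p)\subseteq R_{t-1}\cup R_t\cup R_{t+1}.
\end{equation*}
So $L\cap R_t$ is a union of sets $F_s\cap R_t$ with $F_s$ of type $t$.
By Corollary~\ref{cor:unions}, at least $|R_t|$ of the $F_s$ have type $t$.
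Any two types of the same set differ by at most one, so each $F_s$ has at most two types.
Summing over $t$ gives $m\le2r$.
\qed
\end{proof}

\begin{example}
Let $G=Q_n$ with $n\ge2$.

a) For every set $\Ccal$ of $k$ pairwise non-adjacent strings, $\xc_\Delta(\Mbf(G,\Ccal))=nk$.
Requiring the same strings to be strong modes takes at most $k$ inequalities.

b) Let $\Ccal$ be the set of even strings.
Then $\Mbf(G,\Ccal)$ has $(n+1)2^{n-1}$ facets.
Fixing the last $n-2$ bits in all possible ways splits the cube into $2^{n-2}$ disjoint $4$-cycles.
Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} give
\begin{equation*}
n2^{n-1}+1\;\le\;\xc(\Mbf(G,\Ccal))\;\le\;n2^{n-1}+2^{n-2}.
\end{equation*}
For $n=2$ both bounds equal $5$.
For $n=3$ they are $13$ and $14$, and we have not determined the exact value for any $n\ge3$.

c) For the coordinatewise order on $\{0,1\}^n$, Proposition~\ref{prop:graded} gives $n2^{n-2}\le\xc_\Delta(\Mbf(\succeq))\le n2^{n-1}$.
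We do not know whether the upper bound is always attained.
It is also open whether Theorem~\ref{thm:main} extends to Hamming neighbors on strings over larger alphabets, where $G_\Ccal$ need not be cubical.
\end{example}

\end{document}
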